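# The Size of Trees with Expressive Tests for Smooth Classification and Regression

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine how far expressive tests can reduce the number of leaves needed to predict a smooth objective of $d$ numeric attributes with error $\varepsilon$. Here $d$ is fixed, $\varepsilon$ tends to zero, and records are uniform on the unit cube. Suppose that a node may test a conjunction or disjunction of any number of tests, each on $k<d$ attributes. Ranges and subsets have $k=1$, and regions have $k=2$. For classification, let the class boundary be the graph of a function of Hölder smoothness $r\le k+1$. The worst-case size of the smallest tree is then $\varepsilon^{-(d-k-1)/r-o(1)}$. For regression with $1<r\le k+1$ it is $\varepsilon^{-1-(d-k-1)/r-o(1)}$, under a regularity condition on the gradient. Without that condition the exponent is larger by at most $1/r$. For regular objectives with $r=2$, the exponent is $d$ with ranges, $3d/4+O(1)$ with regions, and $d/2$ with conjunctions of ranges and their negations. The last is below the limit $(d+1)/2$ for oblique trees and all other partitions into convex cells. For $k=1$ and regular objectives with $1<r\le2$, we also find the whole trade-off between the length of the conjunctions and the number of leaves.

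**key words:** classification, regression, decision trees, decision lists, approximation rates

## 1. Introduction

A decision tree or regression tree routes a record through a sequence of tests and predicts the objective attribute by a constant stored at a leaf. The number of leaves needed for a given error depends on which tests the nodes may use.

Morishita and Nakaya [12] studied three kinds of expressive tests: subsets of values, ranges and two-dimensional regions, and conjunctions and disjunctions. They described efficient algorithms for finding the best test of the first two kinds, and proved the problem NP-hard for the third. The reason for paying such costs was the expectation, supported by experiments [9], [11], that expressive tests give smaller trees at the same accuracy. We ask how much smaller the trees can be.

The answer is known for threshold tests and for oblique tests. With thresholds on $d$ numeric attributes, error $\varepsilon$ takes order $\varepsilon^{-d}$ leaves even for a linear objective. Tan, Agarwal and Yu [14] derive lower bounds on prediction error from this obstruction; see [15] for recent statistical work on optimal trees. Oblique trees have convex leaves. Davydov [7] showed that $O(\varepsilon^{-(d+1)/2})$ convex cells suffice for a twice continuously differentiable function. This order cannot be improved if the Hessian is definite at some point; see also [8].

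We find the exponents for conjunctions in regression (Theorem 4.1) and in classification (Theorem 6.1), for smoothness up to $k+1$. In regression the exact exponent needs a regularity condition. Every function with nonvanishing partial derivatives satisfies it. For $k=1$ and a function with Lipschitz gradient, so does almost every perturbation by a linear function. For regular objectives with Lipschitz gradient, the worst-case exponents of $1/\varepsilon$ are as follows.

| Test at a node | Exponent | Source |
|---|---|---|
| subset or range | $d$ | Theorem 3.1, cf. [14] |
| region ($d\ge3$) | between $3d/4-2$ and $3d/4+1/4$ | Theorem 3.1 |
| oblique hyperplane | $(d+1)/2$ | [7], [8] |
| conjunction of ranges and their negations | $d/2$ | Theorem 4.1 |
| conjunction of regions and their negations ($d\ge3$) | $(d-1)/2$ | Theorem 4.1 |

With one more derivative, conjunctions of regions have exponent $d/3$, whereas single regions need at least $2d/3-2$. Thus, for large $d$, the tests that are intractable in [12] save a power of $1/\varepsilon$ that the tractable ones cannot save. Theorem 5.1 shows how the saving grows with the length of the conjunctions.

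Our starting tool is that conjunctions can evaluate a sum of terms on $k$ attributes with nearly one leaf per value of the sum. This is an ordered form of Behrend's sphere construction [2], as used in [1], [4]. Applying it to a Taylor polynomial in each cell of a grid is not optimal, and two further ideas are needed. First, the tree need not identify the cell. It is enough that any $k$ attributes, together with the current node, determine it. Second, the leading digits of the objective, which the tree must find anyway, help to locate the record. A better location gives more digits, as in Newton's method. The lower bounds for conjunctions show that a smaller tree would compress a random sign vector.

The results concern the smallest tree, which a greedy algorithm need not find. They are asymptotic, and the hidden factors are large. We do not determine the exponents for $r>k+1$, or the exact regression exponent without regularity.

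## 2. Preliminaries

### 2.1 Records, Tests and Trees

Fix integers $1\le k<d$. A *record* is a point $x\in[0,1)^d$. The letter $P$ ranges over the $p=\binom dk$ sets of $k$ attributes, and $x_P$ is the restriction of $x$ to $P$. We write $\|\cdot\|$ for the maximum norm.

A *$k$-test* is any Borel test that depends on at most $k$ attributes. A *$k$-conjunction* is a conjunction of finitely many $k$-tests, or equivalently of one test on each $x_P$. Exchanging the children of a node turns a disjunction into a conjunction, so we discuss only conjunctions. A 1-conjunction is a product $A_1\times\dots\times A_d$. It has *width* $w$ if each $A_i$ is a union of at most $w$ intervals.

Our lower bounds allow arbitrary $k$-tests. Our constructions use sets of grid intervals when $k=1$ and sets of pixels when $k=2$. These are conjunctions of negated ranges and of negated one-pixel regions, so they are tests of the kind treated in [12].

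The *size* of a tree is its number of leaves. Its *error* is the root mean square error in regression and the misclassification probability in classification, both for a uniform record.

Constants may depend on $d$, $k$ and the parameters $r,\Lambda$ below, and $\varepsilon$ is sufficiently small. We write $A\lesssim B$ if
$$A\le B\exp\big(O(\sqrt{\log(1/\varepsilon)})\big),$$
and $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. Worst cases are taken separately for each $\varepsilon$.

### 2.2 Smooth Objective Attributes

Let $r>0$ and $\ell=\lceil r\rceil-1$. Let $\Lambda$ be any constant that is large enough in terms of $d,k,r$. The Hölder class $\mathcal F^r$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $\ell$ are bounded by $\Lambda$, and whose derivatives $Df$ of order $\ell$ satisfy $|Df(x)-Df(x')|\le\Lambda\|x-x'\|^{r-\ell}$.

If $r\le k+1$, each monomial of the Taylor polynomial of degree $\ell$ at $z$ involves at most $k$ attributes. Grouping the monomials gives
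$$f(x)=\sum_P\varphi_{P,z}(x_P)+O(\|x-z\|^r).\tag{1}$$

For $r>1$ put $\alpha=\min(r-1,1)$, so that
$$\|\nabla f(x)-\nabla f(x')\|\le d\Lambda\|x-x'\|^\alpha.\tag{2}$$
Let $\gamma(x)$ be the $(k+1)$-st largest of the numbers $|\partial_if(x)|$. We call $f$ *$k$-regular* if
$$\operatorname{vol}\{x:\gamma(x)\le2^{-\alpha j}\}\le\Lambda j^22^{-kj}\qquad(j=1,2,\dots).\tag{3}$$
In words, at least $k+1$ attributes affect $f$ outside a small set. If at least $k+1$ partial derivatives are nonzero at every point of the closed cube, then (3) holds for some $\Lambda$.

**Proposition 2.1:** Let $r>1$ and $\alpha(d-k)\ge k$. For every $f\in\mathcal F^r$ and almost every $b\in\mathbb R^d$, the function $f(x)+b\cdot x$ is $k$-regular for some $\Lambda$.

**Proof:** See Appendix. ∎

For $r\ge2$ the hypothesis is simply $d\ge2k$.

In all constructions, $h$ is the largest power of two with $h^r\le c\varepsilon$, and $\delta=h^r$. The constant $c$ is small enough that the errors $O(\delta)$ below are at most $\varepsilon$. Let $\delta_0$ be the largest power of two not exceeding $\min(h,\delta)$. We round each attribute down to a multiple of $\delta_0$. This changes a function in $\mathcal F^r$ by $O(\delta)$, and within the constructions $x$ denotes the rounded record.

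### 2.3 Lists and Sum Queries

A *list* [13] is a sequence of rules, each consisting of a $k$-conjunction and a label. Every record must satisfy some rule, and it receives the label of the first one. A list with $L$ rules is a tree of size $L$. The converse below follows the idea of Blum's conversion [3].

**Lemma 2.1:** (a) A tree of size $L$ with $k$-conjunctions is equivalent to a list with $L$ rules.

(b) If $k=1$ and the tests have width $w$, the tree is equivalent to a list with $LE$ rules of width $wE$, where $E=\exp(O(\sqrt{\log L}))$.

**Proof:** See Appendix. ∎

**Lemma 2.2:** Let $S(x)=\sum_Pg_P(x_P)$ with integer-valued $g_P$, and let $M\ge2$.

(a) A list with $M\exp(O(\sqrt{\log M}))$ rules computes $S\bmod M$.

(b) If all $|g_P|\le M$, a list with $O(\log M)$ rules decides whether $S\ge0$.

**Proof:** See Appendix. ∎

We describe trees as programs that ask *queries* $S\bmod M$, where the $g_P$ may depend on earlier answers. The *cost* of a query is the number of rules in Lemma 2.2(a). Replace each query by its list, and attach a copy of the rest of the program below every rule. The size of the resulting tree is at most the largest product of costs along a run.

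A quantity is *public* if it is a function of the answers so far. It is *shared* if, for every $P$, it is a function of $x_P$ and those answers. We use two facts.

- If $S$ lies in a public interval of $M$ integers, one query of modulus $M$ makes $S$ public.
- The terms $g_P$ may depend on shared quantities, since each term can recover them from $x_P$. On values of $x_P$ that are inconsistent with the answers, set $g_P=0$.

Making a quantity shared without making it public is the idea of communication for omniscience in information theory [6].

### 2.4 Hard Objective Attributes

For $z\in\{0,\dots,n-1\}^d$ and $y\in\{0,\dots,m-1\}^d$, regard $(z,y)$ as a record whose $i$-th attribute is $(z_i,y_i)$, ordered lexicographically. We call $z$ its *cell*. Given a sign $\sigma_z=\pm1$ for each cell, put
$$F_\sigma(z,y)=2m\sum_iz_i+\sum_iy_i+\sigma_z.$$

**Lemma 2.3:** Let $r>1$ and $u=1/(2nm)\le c_0n^{-r}$, where $c_0$ is a small constant. For every $\sigma$ there is a $k$-regular $f_\sigma\in\mathcal F^r$ with the following property. Any regression tree with error at most $\varepsilon$ for $f_\sigma$ can be restricted to a product grid and given integer labels so that it computes $F_\sigma$ on all but a fraction
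$$\theta\le2^{d+2}\varepsilon^2/u^2$$
of the records $(z,y)$.

**Proof:** See Appendix. ∎

For small $u_0$, the *parameters for $u_0$* are $n=\lfloor(c_0/u_0)^{1/r}\rfloor$ and $m=\lceil1/(2nu_0)\rceil$. They satisfy the hypothesis, with $u_0/2\le u\le u_0$, and $m\to\infty$ as $u_0\to0$.

We also need a standard counting fact. A set of sign vectors *covers* $\{\pm1\}^N$ if every vector agrees with one of them in at least $3N/4$ positions. By Hoeffding's inequality,
$$\text{a set that covers }\{\pm1\}^N\text{ has at least }e^{N/8}\text{ members.}\tag{4}$$

## 3. Regression Trees with Subsets, Ranges or Regions

We first allow a single $k$-test at each node.

**Theorem 3.1:** Let $r>1$.

(a) For some $k$-regular $f\in\mathcal F^r$, every tree with $k$-tests and error at most $\varepsilon$ has size $\gtrsim\varepsilon^{-\lambda}$, where
$$\lambda=\max\Big\{\frac dk,\ \frac dr+\Big(1-\frac1r\Big)\frac dk-k\Big\}.$$

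(b) If $r\le2$, every $f\in\mathcal F^r$ has such a tree of size $O(\varepsilon^{-d/r-(1-1/r)\lceil d/k\rceil})$. For $k=2$, rectilinear convex regions suffice.

**Proof of (b):** Cut the domain into cubes of side $h$. On each cube, $f$ is within $O(\delta)$ of an affine function. Divide the attributes into $\lceil d/k\rceil$ groups of size at most $k$. The part of the affine function belonging to a group varies by $O(h)$, so comparisons locate it within $\delta$ using $O(h/\delta)$ branches. The size is $O(h^{-d}(h/\delta)^{\lceil d/k\rceil})$. For $k=2$, each nontrivial comparison selects a staircase of pixels, which is rectilinear convex. ∎

**Proof of (a):** Apply Lemma 2.3 with $u=\Theta(\varepsilon\sqrt{\ln(1/\varepsilon)})$, so that $\theta\ln(nm)=O(1)$. Let $(Z,Y)$ be uniform, and let $\Pi$ be the leaf it reaches. We write $H$ for entropy in natural units.

*A cell needs many leaves.* This step is a Shearer-type argument [5]. If $T_v$ is the outcome of the test at node $v$, the chain rule gives
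$$H(\Pi\mid Z)=\sum_v\Pr[v\text{ is reached}]\,H(T_v\mid Z,\ v\text{ is reached}).$$
Condition also on $Y_{-i}$, the coordinates of $Y$ other than $Y_i$. No term increases, and the terms whose test does not involve attribute $i$ vanish. Hence
$$\sum_iH(\Pi\mid Z,Y_{-i})\le kH(\Pi\mid Z).$$
A correct label, together with $Z$ and $Y_{-i}$, determines $Y_i$. Fano's inequality therefore gives $H(\Pi\mid Z,Y_{-i})\ge(1-\theta)\ln m-\ln2$. Thus
$$H(\Pi\mid Z)\ge\frac dk\ln m-O(1).\tag{5}$$
Taking $n=1$ proves the bound with exponent $d/k$. From now on take the parameters for $u_0=\varepsilon\sqrt{\ln(1/\varepsilon)}$.

*A leaf serves few cells.* The records reaching a leaf form a $k$-conjunction $S$ on the grid. There are at most $2^{p(nm)^k}$ such sets. We may assume that each label $t$ lies in $[-1,2dnm]$, which contains all values of $F_\sigma$.

Fix $S$ and $t$. Order the cells by the number of points of $S$ they contain, breaking ties in a fixed way. Call these numbers $s_1\ge s_2\ge\cdots$, with $s_j=0$ for $j>n^d$. A cell is *bad* if $F_\sigma=t$ on at most half of its points in $S$.

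Within a cell $z$, the points where $F_\sigma=t$ for $\sigma_z=1$ are disjoint from those for $\sigma_z=-1$. For random $\sigma$, the cells are therefore bad independently, each with probability at least $1/2$. The probability that fewer than $j/4$ of the first $j$ cells are bad is at most $e^{-j/8}$.

Let $j_0=C(nm)^k$ for a large integer constant $C$. By a union bound, there is a $\sigma$ for which this event fails for all $S$, $t$ and $j_0\le j\le n^d$. Fix that $\sigma$. For every leaf, summation by parts gives
$$\sum_{j\text{ bad}}s_j\ \ge\ \sum_{j\ge j_0}\frac j4(s_j-s_{j+1})\ \ge\ \frac14\sum_{j\ge j_0}s_j.$$
At least half of the points counted on the left are errors. So, except with probability $8\theta$, the cell $Z$ is among the first $j_0$ cells of its leaf. It follows that
$$H(Z\mid\Pi)\le\ln2+\ln j_0+8\theta d\ln n=k\ln(nm)+O(1).$$
With (5), a tree of size $L$ satisfies
$$\ln L\ge H(\Pi\mid Z)+H(Z)-H(Z\mid\Pi)\ge\frac dk\ln m+d\ln n-k\ln(nm)-O(1).$$
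Substituting $n=\Theta(u_0^{-1/r})$ and $nm=\Theta(1/u_0)$ completes the proof. ∎

## 4. Regression Trees with Conjunctions and Disjunctions

Put
$$\kappa=1+\frac{d-k-1}{r}.$$
For $r=k+1$ this equals $d/(k+1)$.

**Theorem 4.1:** Let $1<r\le k+1\le d$, and consider regression trees with $k$-conjunctions.

(a) Every $k$-regular $f\in\mathcal F^r$ has a tree of size $\lesssim\varepsilon^{-\kappa}$ that is within $\varepsilon$ of $f$ at every record.

(b) Every $f\in\mathcal F^r$ has such a tree of size $\lesssim\varepsilon^{-\kappa-1/r}$.

(c) For some $k$-regular $f\in\mathcal F^r$, every tree with error at most $\varepsilon$ has size $\Omega(\varepsilon^{-\kappa})$.

The upper bounds are pointwise, so they hold for every distribution of records. The rest of this section proves the theorem.

### From Location to Value

Suppose that the dyadic cube of side $s$ containing $x$ is shared, and that $f(x)$ is public within $O(a)$. Let $a'=O(a)$ satisfy $s^r\le2a'$. The lowest corner $z$ of the cube is shared, so we may query
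$$S=\sum_P\lfloor\varphi_{P,z}(x_P)/a'\rfloor.$$
By (1), $|f(x)-a'S|\le C_1a'$. The constant $C_1$ does not depend on the earlier accuracy, so errors do not accumulate when the step is repeated. The integer $S$ lies in a public interval of length $O(a/a')$. One query of modulus $O(a/a')$ thus makes $f(x)$ public within $C_1a'$. We call this an *evaluation step*.

To make the cube of side $h$ shared, query
$$\sum_{i=1}^d i^{\,j}\lfloor x_i/h\rfloor\qquad(j=0,\dots,d-k-1).\tag{6}$$
Given $x_P$, these answers form an invertible Vandermonde system for the other $d-k$ indices. The queries have total cost $\lesssim h^{-(d-k)}$. Following them by an evaluation step with $a=1$ and $a'=\delta$ proves (b).

### From Value to Location

To prove (a), we replace one of the equations (6) by the value of $f$ itself. The next lemma chooses the others.

**Lemma 4.1:** There is a constant $B\ge1$ with the following property. Let $b^0\in\mathbb R^d$ have at least $k+1$ entries of absolute value at least $\tau>0$. Then some integer $(d-k-1)\times d$ matrix $U$, with entries bounded by $B$, satisfies
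$$\|\Delta\|\le B\big(|b\cdot\Delta|/\tau+\|U\Delta\|\big)$$
whenever $\|b-b^0\|\le\tau/B$ and $\Delta$ has at least $k$ zero coordinates.

**Proof:** For each set $I$ of $d-k$ coordinates, the restriction $b^0_I$ has norm at least $\tau$. Put $v_I=b^0_I/\|b^0_I\|$. The tuple $(v_I)$ lies in a compact product of unit spheres.

Consider any tuple in that product. For each $I$, stack the row $v_I$ on the restriction of $U$ to the columns in $I$. The determinant of this square matrix is a nonzero polynomial in the entries of $U$. Some integer $U$ makes all these determinants nonzero, and the inverses are then bounded in a neighborhood of the tuple. By compactness, finitely many matrices $U$ suffice. Hence, for a constant $B_0$ and every $\Delta$ supported on $I$,
$$\|\Delta\|\le B_0\big(|v_I\cdot\Delta_I|+\|U\Delta\|\big).$$
Finally, $|v_I\cdot\Delta_I|\le|b^0\cdot\Delta|/\tau\le|b\cdot\Delta|/\tau+d\|\Delta\|/B$. Take $B\ge2dB_0$, large enough to bound the entries, and move the last term to the left side. ∎

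Call a dyadic cube of side $\rho$ *good* if $\gamma\ge Bd\Lambda\rho^\alpha$ at its lowest corner. Apply the lemma to the gradient at that corner, with $\tau=Bd\Lambda\rho^\alpha$. By (2) and the mean value theorem, any two records of a good cube that agree on some $P$ satisfy
$$\|x-x'\|=O\big(\rho^{-\alpha}|f(x)-f(x')|+\|U(x-x')\|\big).\tag{7}$$

### Alternating the Two Steps

**Lemma 4.2:** Let $Q$ be a dyadic cube of side $\rho\ge h$ that is good or has $\rho=h$. A tree of size $\lesssim\rho^{d-k}\varepsilon^{-\kappa}$ approximates $f$ within $O(\delta)$ on $Q$.

**Proof:** The cube $Q$ is public, so $f(x)$ is public within $O(\rho)$. If $\rho=h$, one evaluation step has cost $\lesssim h/\delta=\Theta(h^{d-k}\varepsilon^{-\kappa})$.

Let $\rho>h$. First query $\sum_iU_{li}\lfloor x_i/h\rfloor$ for each row $l$ of $U$. This makes $Ux$ public within $O(h)$, at total cost $\lesssim(\rho/h)^{d-k-1}$.

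Define $e_0=0$ and
$$e_{j+1}=\min\{\lfloor(1+\alpha)e_j\rfloor+1,\ \log_2(\rho/h)\}.$$
Stop at the first index $J$ with $e_J=\log_2(\rho/h)$. Put $s_j=\rho2^{-e_j}$ and
$$a_0=\rho,\qquad a_j=\rho^\alpha s_j\quad(1\le j\le J),\qquad a_{J+1}=\delta.$$
The $a_j$ do not increase, because $a_J\ge h^{1+\alpha}\ge\delta$. For $j<J$, the inequality $e_{j+1}\le(1+\alpha)e_j+1$ gives $s_j^r\le s_j^{1+\alpha}\le2a_{j+1}$. Also $s_J^r=a_{J+1}$.

We maintain the following invariant at stage $j$: the dyadic cube of side $s_j$ containing $x$ is shared, and $f(x)$ is public within $O(a_j)$. It holds for $j=0$.

At stage $j$, an evaluation step makes $f(x)$ public within $C_1a_{j+1}$. If $j=J$, we stop. Otherwise consider two records with the same answers and the same $x_P$. By (7), their distance is
$$O(\rho^{-\alpha}a_{j+1}+h)=O(s_{j+1}).$$
Their indices $\lfloor x_i/s_{j+1}\rfloor$ therefore differ by less than a constant integer $q$. Query each of these $d$ indices modulo $q$. Two such records that still have the same answers have equal indices. So the cube of side $s_{j+1}$ is shared, and the invariant holds at stage $j+1$.

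The numbers $e_1,\dots,e_{J-1}$ grow geometrically, and $e_J=O(\log(1/\varepsilon))$. Hence $J=O(\log\log(1/\varepsilon))$ and $\sum_j\sqrt{e_j}=O(\sqrt{\log(1/\varepsilon)})$. The moduli $M_j=O(a_j/a_{j+1})$ of the evaluation steps have product $O(1)^J\rho/\delta$. We have $\log M_j=O(e_{j+1})$ for $0<j<J$, and $\log M_j=O(\log(1/\varepsilon))$ for $j=0,J$. Thus $\sum_j\sqrt{\log M_j}=O(\sqrt{\log(1/\varepsilon)})$. The queries modulo $q$ contribute a factor $O(1)^J$. The size is therefore
$$\lesssim(\rho/h)^{d-k-1}\,\rho/\delta=\Theta(\rho^{d-k}\varepsilon^{-\kappa}).\qquad∎$$

### Proof of Theorem 4.1(a)

For use in Section 5, let $W$ be any power of two with $h\le W\le1$. Here $W=1$ suffices.

Subdivide the domain dyadically by threshold tests. Stop at a cube if it has side $h$, or if it is good and has side at most $W$.

A final cube of side $\rho=2^{-j}<W$ has a parent that is not good. By (2), $\gamma=O(\rho^\alpha)$ throughout it. By (3), all final cubes of this side have total volume $O(j^2\rho^k)$. Summing over the final cubes,
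$$\sum_Q\rho_Q^{d-k}=\sum_Q\operatorname{vol}(Q)\rho_Q^{-k}\le W^{-k}+O(\log^3(1/\varepsilon)).$$
Attach the tree of Lemma 4.2 to each final cube. The total size is
$$\lesssim W^{-k}\varepsilon^{-\kappa}.\tag{8}$$
∎

### Proof of Theorem 4.1(c)

Take the parameters for $u_0=C\varepsilon$, with $C$ so large that $\theta\le1/12$. Suppose that every $f_\sigma$ has a tree of size at most $L$. By Lemmas 2.1 and 2.3, every $F_\sigma$ has a list of at most $L$ rules that errs on a fraction at most $1/12$ of the records.

Call a rule with label $t$ *relevant to $y$* if
$$t-\sum_iy_i\equiv\pm1\pmod{2m},$$
and call this residue its *sign*. A fixed rule is relevant to a uniform $y$ with probability at most $2/m$. By Markov's inequality, there is a $y$ such that at most $6L/m$ rules are relevant and the list is correct on $(z,y)$ for at least $3/4$ of the cells $z$.

Record the relevant rules in order, with their signs, as tests on $z$ for this fixed $y$. Each takes $pn^k+1$ bits. Pad with empty rules to a total of $\lfloor6L/m\rfloor$. Decode a cell $z$ by the sign of the first recorded rule that it satisfies, and arbitrarily if there is none.

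Whenever the list is correct on $(z,y)$, the rule that answers is relevant and has sign $\sigma_z$. So the decoded vectors cover $\{\pm1\}^{n^d}$, and (4) gives
$$(6L/m)(pn^k+1)\ge n^d/8.$$
Hence $L=\Omega(nm\cdot n^{d-k-1})=\Omega(\varepsilon^{-\kappa})$. ∎

## 5. Limiting the Length of Conjunctions

The conjunctions of Section 4 may be long. A 1-conjunction of width $w$ can be written with $O(w)$ ranges and negated ranges, and a conjunction of $w$ such tests has width $O(w)$. We now find the best size for every width.

**Theorem 5.1:** Let $k=1$, $1<r\le2$ and $1\le w\le1/\varepsilon$. In the worst case over 1-regular $f\in\mathcal F^r$, the smallest tree with conjunctions of width $w$ and error at most $\varepsilon$ has size
$$\approx\ \frac{\varepsilon^{-d}}{w^{d-1}}+\frac{\varepsilon^{-2-(d-2)/r}}{w}.$$

Conjunctions of bounded length thus leave the exponent at $d$, and width $1/\varepsilon$ reaches the exponent of Theorem 4.1. For $d\ge3$ a saving remains even if every range in every test is counted. For example, when $r=2$ and $w=\varepsilon^{-1/2}$, the whole tree contains $\lesssim\varepsilon^{-d/2-1}$ ranges.

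**Proof:** *Upper bound.* Let $W$ be the largest power of two not exceeding $w\delta_0$, so that $W=\Theta(w\varepsilon)$. In a cube of side at most $W$, each rounded attribute takes at most $w$ values. Every 1-conjunction used in that cube can therefore be given width $w$.

If $W\ge h$, then (8) gives size $\lesssim\varepsilon^{-\kappa}/W$, which is the second term. If $W<h$, cut the domain into cubes of side $W$ and use one evaluation step in each. The size is $\lesssim W^{-d}\cdot W/\delta$, which is the first term.

*Lower bound.* The claimed size is $O(\varepsilon^{-d})$, so we need only consider trees of size at most $\varepsilon^{-d}$. By Lemma 2.1(b), it suffices to prove the bound for lists with $L$ rules of width $w$. We do so for all $w\ge1$.

Take the parameters for $u_0=C\varepsilon$, with $C$ so large that $4^d\theta\le1/12$. Choose a uniform cell $z$ and a uniform $y\in\{0,\dots,m-2\}^d$. Consider the cube with corners $(z,y+e)$, $e\in\{0,1\}^d$. Call it *correct* if the list computes $F_\sigma$ at all its corners. The distribution of each corner is at most $2^d$ times the uniform one, so the cube is correct with probability at least $11/12$.

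For a rule $A_1\times\dots\times A_d$, let $D_i$ be the set of values $z_i$ for which $A_i$ contains exactly one of $(z_i,y_i)$ and $(z_i,y_i+1)$. It depends only on $y_i$, and
$$\mathbb E|D_i|\le2w/(m-1).$$

The first rule that meets a correct cube meets it in a face, and answers all corners of that face. Adjacent corners have different values of $F_\sigma$, so the face is a single corner $(z,y+e)$. This rule, with label $t$, therefore satisfies
$$z\in D_1\times\dots\times D_d,\qquad t-2m\sum_iz_i-\sum_iy_i=\sigma_z+\sum_ie_i\in[-1,d+1].\tag{9}$$

For a fixed rule, the events $z_i\in D_i$ with $i<d$ are independent, and each has probability $O(w/(nm))$. Given the first $d-1$ attributes, the condition on $t$ allows at most $d+3$ values of $(z_d,y_d)$. Hence
$$11/12\le L\cdot O\big(w^{d-1}(nm)^{-d}\big),$$
which gives the first term.

For the second term, call a rule *relevant* if $t-\sum_iy_i$ is congruent modulo $2m$ to an integer in $[-1,d+1]$, its *residue*. Given $y_i$, a rule is relevant with probability $O(1/m)$, since another coordinate of $y$ is still uniform. The sum of $\sum_i|D_i|$ over the relevant rules therefore has expectation $O(Lw/m^2)$. By Markov's inequality, there is a $y$ for which this sum is $O(Lw/m^2)$ and at least $3/4$ of the cubes are correct.

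Record, in order, the relevant rules whose sets $D_i$ are all nonempty. For each, record its residue and the elements of the $D_i$, marking for each element which of the two points lies in $A_i$. This takes $O((Lw/m^2)\log n)$ bits.

Every rule with $z\in\prod_iD_i$ meets the cube in cell $z$. So, for a correct cube, the first recorded rule with $z\in\prod_iD_i$ is the rule in (9). Its marks give $e$, and its residue then gives $\sigma_z$. By (4),
$$L=\Omega\Big(\frac{m^2n^d}{w\log n}\Big)\gtrsim\frac{\varepsilon^{-2-(d-2)/r}}{w}.\qquad∎$$

## 6. Decision Trees with Conjunctions and Disjunctions

Now let the objective attribute be Boolean. We use the boundary fragment model [10]. A record is positive if
$$x_d\ge g(x_1,\dots,x_{d-1}),$$
where $g$ belongs to the class $\mathcal F^r$ in $d-1$ variables. For $r\ge1$, the usual dyadic partition along the boundary has order $\varepsilon^{-(d-1)}$ cells. The next theorem needs no regularity condition.

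**Theorem 6.1:** Let $0<r\le k+1\le d$. In the worst case over $g$, the smallest decision tree with $k$-conjunctions and error at most $\varepsilon$ has size $\approx\varepsilon^{-(d-k-1)/r}$.

**Proof:** *Upper bound.* Apply (6) to the first $d-1$ attributes. At cost $\lesssim h^{-(d-1-k)}$, their cube of side $h$ becomes a function of the answers and of any $k$ of these attributes. Let $z$ be its lowest corner. Expand $g$ at $z$ as in (1), and put
$$S=\lfloor x_d/\delta\rfloor-\sum_{P\subseteq\{1,\dots,d-1\}}\lfloor\varphi_{P,z}(x_P)/\delta\rfloor.$$
Lemma 2.2(b) decides whether $S\ge0$ with $O(\log(1/\varepsilon))$ rules. Since $\delta S=x_d-g(x_1,\dots,x_{d-1})+O(\delta)$, the misclassified records have volume $O(\delta)$.

*Lower bound.* Put $u=2^d\varepsilon$ and $n=\lfloor(c_0/u)^{1/r}\rfloor$. Take the bump $\psi$ from the proof of Lemma 2.3, in $d-1$ variables. By the estimates in that proof,
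$$g_\sigma(x')=\tfrac12+u\sum_{z\in\{0,\dots,n-1\}^{d-1}}\sigma_z\psi(nx'-z)$$
belongs to $\mathcal F^r$.

Consider the records with $x'=(z+\xi)/n$, where $\xi\in[1/4,3/4]^{d-1}$, and with $|x_d-1/2|<u$. They have total volume $4\varepsilon$, and such a record is positive exactly when $\sigma_z=-1$. For a tree with error at most $\varepsilon$, some choice of $\xi$ and $x_d$ thus gives the right answer in at least $3/4$ of the cells.

Convert the tree to a list with $L$ rules and fix that choice. Each rule is now described by $O(n^k)$ bits. If this is possible for every $\sigma$, then (4) gives $Ln^k=\Omega(n^{d-1})$. ∎

## Appendix

### Proof of Proposition 2.1

Choose $b$ uniformly from $[-R,R]^d$, where $R$ is a positive integer. For the perturbed function, $\gamma(x)\le t$ requires $|\partial_if(x)+b_i|\le t$ for at least $d-k$ indices. For each $x$, this has probability $O(t^{d-k})$. The volume in (3) therefore has expectation $O(2^{-\alpha(d-k)j})=O(2^{-kj})$, and it exceeds $j^22^{-kj}$ with probability $O(j^{-2})$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$. A larger $\Lambda$ covers those. Finally, take the union over $R$. ∎

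### Proof of Lemma 2.1

(a) Convert subtrees recursively. A leaf becomes one rule that is always satisfied. At a node with test $A$, intersect every rule of the "yes" list with $A$, and append the "no" list.

(b) Assume $L\ge2$ and put $\beta=\exp(\sqrt{\ln L})$. Call a node *ordinary* if its "no" subtree holds at least a fraction $1/\beta$ of its leaves. Treat ordinary nodes as in (a).

At any other node, with test $A_1\times\dots\times A_d$, replace each rule $R$ of the "no" list by the $d$ consecutive rules $R\cap\{x_i\notin A_i\}$, and append the "yes" list unchanged. A record that fails the test receives its label from the "no" list. A record that passes it satisfies none of the new rules. So the list is equivalent to the subtree.

Consider the path to a leaf. Its rules are modified at "yes" steps from ordinary nodes. Each such step multiplies the subtree size by at most $1-1/\beta$, so there are at most $\beta\ln L$ of them. Its rules are modified and copied at "no" steps from the other nodes. Each such step divides the size by at least $\beta$, so there are at most $\sqrt{\ln L}$ of them. A leaf thus gives at most $d^{\sqrt{\ln L}}$ rules, of width at most $1+(w+1)(\beta\ln L+\sqrt{\ln L})$. ∎

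### Proof of Lemma 2.2

(a) Reduce each $g_P$ modulo $M$. Let $D=\lceil\sqrt{\log_2M}\rceil$ and $q=2^D$, so that $M\le q^D\le4^DM$. Let $v_P\in\{0,\dots,q-1\}^D$ be the vector of base-$q$ digits of $g_P(x_P)$, and let $V=\sum_Pv_P$. The vector $V$ determines $S\bmod M$.

For each $s\in\{0,\dots,p(q-1)\}^D$, and each choice of integers $0\le c_P<Dpq^2$ with $\sum_Pc_P=s\cdot s$, make the rule
$$\bigwedge_P\,(v_P\cdot s=c_P).$$
Give it the label that is correct when $V=s$. Sort the rules by decreasing $s\cdot s$.

Every record satisfies the rule with $s=V$ and $c_P=v_P\cdot V$. If it satisfies a rule for some $s$, then $V\cdot s=s\cdot s$, and so
$$V\cdot V=s\cdot s+(V-s)\cdot(V-s).$$
Any satisfied rule with $s\ne V$ therefore comes later. The number of rules is at most $(pq)^D(Dpq^2)^p=M2^{O(D)}$.

(b) Let $J=\lceil\log_2M\rceil$ and $S_j=\sum_P\lfloor g_P/2^j\rfloor$. Then
$$|S_J|\le p,\qquad0\le S_j-2S_{j+1}\le p,\qquad2^jS_j\le S<2^j(S_j+p).$$
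If $|S_{j+1}|\le p$, then $|S_j|\le3p$, so the residues of the terms $\lfloor g_P/2^j\rfloor$ modulo $6p+1$ determine $S_j$. If $|S_j|>p$, then $S$ has the sign of $S_j$.

For $j=J-1,\dots,1$ in turn, make one rule for each vector of residues that indicates $|S_j|>p$, labeled with the indicated sign. By induction, a record that satisfies no rule of level above $j$ has $|S_{j+1}|\le p$, so these labels are correct. At level $0$, make a rule for every vector of residues, which determines $S_0=S$. There are at most $J(6p+1)^p$ rules. ∎

### Proof of Lemma 2.3

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Put
$$f_\sigma(x)=\sum_ix_i+u\sum_z\sigma_z\psi(nx-z).$$
The bumps have disjoint supports. For $j\le\ell+1$, the derivatives of order $j$ of the second term are $O(c_0n^{j-r})$. Between points at distance $t$, its derivatives of order $\ell$ thus change by
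$$O\big(c_0\min(n^{\ell-r},\,n^{\ell+1-r}t)\big)=O(c_0t^{r-\ell}).$$
For small $c_0$, we get $f_\sigma\in\mathcal F^r$, with all first partial derivatives at least $1/2$. In particular, $f_\sigma$ is $k$-regular.

For $\xi\in[0,u)^d$, map $(z,y)$ to the record with
$$x_i=\frac{z_i+1/4}{n}+uy_i+\xi_i.$$
At this record,
$$f_\sigma(x)=\frac d{4n}+\sum_i\xi_i+uF_\sigma(z,y).$$
For uniform $z$, $y$ and $\xi$, the record is uniform on a set of volume $2^{-d}$. So for some $\xi$, the tree has mean square error at most $2^d\varepsilon^2$ on the grid. Replace each label $t$ by an integer nearest to $(t-d/(4n)-\sum_i\xi_i)/u$. The new label is wrong only where the original error is at least $u/2$. Markov's inequality gives the bound on $\theta$. ∎
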